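# Approximating the Worst-Case Skorokhod Distance between Sampled Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far apart the traces of two systems can be, in the Skorokhod metric, when the systems have noise and uncertain initial states. Majumdar and Prabhu bound this *variation distance* through reach sets, but their bounds can miss it by an arbitrary factor. We approximate the distance itself, for systems that run for $m$ steps and are interpolated linearly between samples.

For finite-state systems, and for systems whose samples range independently over polytopes in fixed dimension, we give a polynomial-time $O(\log m)$-approximation, up to an exponentially small additive error. In quasi-polynomial time the factor becomes $O(\log m/\log\log m)$. This is optimal for quasi-polynomial time unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$, and every constant factor is NP-hard. Both lower bounds hold for a scalar signal with interval noise compared with a fixed signal. For linear systems of unbounded state dimension, a factor $2^{c\sqrt{\log m}}$, for some $c>0$, is unattainable in quasi-polynomial time unless NP has quasi-polynomial algorithms. All results also hold for the Fréchet metric.

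## 1 Introduction

Quantitative conformance asks how much the behaviours of two systems, such as a model and its implementation, can differ. The Skorokhod metric suits this purpose because it accounts for errors in both value and timing [9]. Between two polygonal traces it is computable in polynomial time [14]. A system with noise or an uncertain initial state, however, has many traces. For two trace sets $F_1,F_2$, Majumdar and Prabhu [15] posed the problem of computing the variation distance

$$D_{\rm var}(F_1,F_2)=\sup_{f_1\in F_1,\ f_2\in F_2}D_S(f_1,f_2),$$

where $D_S$ is the Skorokhod metric. They replace each trace set by its reach sets and derive a lower and an upper bound. Both can be arbitrarily loose, even with three samples (Example 1).

For the Fréchet metric and independent samples, this quantity is known as the upper bound Fréchet distance between uncertain curves. Ahn et al. [1] approximate its discrete version, with factors that depend on the sizes or the separation of the uncertainty regions. Fan and Zhu [10] proved that version NP-hard. Buchin et al. proved the continuous version NP-hard, first in the plane [5] and then on the line [6], by reductions with small constant gaps. To our knowledge, neither a polylogarithmic approximation nor hardness for large constant factors was known.

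We first give an algorithm that works on the trace sets themselves. It applies to finite-state systems, and to *sampled pipes*, whose samples range independently over polytopes in fixed dimension. Along with its estimate it returns two traces that witness it. We then prove lower bounds for sampled pipes on the line. For $m$ steps and input size $N$, the results are as follows (Theorems 1 and 2).

| Resource | Algorithm | Lower bound | Assumption |
|---|---|---|---|
| Polynomial time | factor $O(\log m)$ | no constant factor | $\mathrm P\ne\mathrm{NP}$ |
| Polynomial time | factor $O(\log m)$ | no factor $(\log m)^{1-\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{QP}$ |
| Quasi-polynomial time | factor $O(\frac{\log m}{\log\log m})$ | no factor $o(\frac{\log m}{\log\log m})$ | $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ |
| Constant factor $\alpha\ge60$ | time $2^{N^{O(1/\alpha)}}$ | time $2^{N^{\Omega(1/\alpha)}}$ | $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ |

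Here QP is deterministic quasi-polynomial time and $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$. We do not assume the Exponential Time Hypothesis. Approximations allow an exponentially small additive error (Definition 2).

The algorithm rests on a packing argument. If all traces are near one reference trace, their pieces have only polynomially many essentially different shapes. Replacing pieces of one curve by pieces of another is an idea also used in fast approximations of the Fréchet distance between two given curves [8, 12]. We combine it with a recursion in the merge-and-reduce style of [3].

In the lower bound, a trace encodes a truth assignment and a retiming selects a falsified clause, as in [5, 6]. Earlier selection gadgets for the Fréchet distance [4, 7] have gaps of at most 3. Ours is built from an ordered free group and can be nested. Each level of nesting adds one to the distance for satisfiable formulas and nothing for unsatisfiable ones.

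Finally, we consider linear systems. In fixed state dimension the algorithm applies in pseudo-polynomial time (Corollary 1). In unbounded state dimension, no quasi-polynomial algorithm achieves a factor $2^{c\sqrt{\log m}}$, for some $c>0$, unless $\mathrm{NP}\subseteq\mathrm{QP}$ (Theorem 3).

**Outline of the Paper.** Section 2 reviews the two trace metrics, and Section 3 defines the system models. Section 4 develops the algorithm. Section 5 contains the reductions. Section 6 derives the theorems. Two technical proofs are in the Appendix.

## 2 Preliminaries: Metrics on Polygonal Traces

We equip $\mathbb R^d$ with the $L_1$ or the $L_\infty$ norm. A *polygonal trace* takes values $p_0,\dots,p_m\in\mathbb R^d$ at times $t_0<\dots<t_m$ and is affine in between.

### 2.1 The Skorokhod and Fréchet Metrics

The *Skorokhod distance* between traces $f$ and $g$ is

$$D_S(f,g)=\inf_r\ \max\Big(\sup_t|r(t)-t|,\ \sup_t\|f(t)-g(r(t))\|\Big),$$

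where $r$ ranges over the increasing homeomorphisms from the domain of $f$ onto that of $g$. Omitting the first term gives the *Fréchet distance* $D_F$, which is a pseudometric. If both domains are $[0,T]$, then

$$D_F(f,g)\le D_S(f,g)\le\max(D_F(f,g),T).\tag{1}$$

**Proposition 1 (Skorokhod as Fréchet [2, 14]).** *The distance $D_S(f,g)$ equals the Fréchet distance between the time-explicit traces $t\mapsto(f(t),t)$ and $t\mapsto(g(t),t)$ under the norm $\max(\|p\|,|t|)$. For rational polygonal traces and rational $\delta$, both $D_S(f,g)\le\delta$ and $D_F(f,g)\le\delta$ are decidable in polynomial time.*

### 2.2 Matchings

The Fréchet distance depends only on the polygonal curve, which we write $\langle p_0,\dots,p_m\rangle$. A *matching* of two curves is a pair of continuous non-decreasing surjections from $[0,1]$ onto their domains. Its *cost* is the largest distance between simultaneously visited points. For polygonal curves, $D_F$ is the least cost of a matching, and this minimum is attained [2]. We use two elementary facts, valid in every norm.

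- **(F1)** For concatenations, $D_F(u_1u_2,v_1v_2)\le\max(D_F(u_1,v_1),D_F(u_2,v_2))$.
- **(F2)** Inserting a vertex on an edge gives a curve at distance $0$. Moving every vertex by at most $\delta$ gives a curve at distance at most $\delta$.

## 3 Systems & Tracepipe Distances

A system has sample times $t_0<\dots<t_m$ and a nonempty set of possible sample sequences $p_0,\dots,p_m$. Following [15], we call the resulting set of polygonal traces its *tracepipe*. We use the same symbol for a system and its tracepipe. All data are rational, and polytopes are nonempty and given by halfspaces.

**Definition 1 (System Models).**

1. A *finite-state system* is an explicitly given graph with layers $Q_0,\dots,Q_m$, edges from each layer to the next, and an output in $\mathbb R^d$ for each state. Its sample sequences are the outputs along *full paths*, which run from $Q_0$ to $Q_m$.
2. A *sampled pipe* is a list of polytopes $U_0,\dots,U_m\subseteq\mathbb R^d$. Every choice of $p_i\in U_i$ is possible.
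3. A *linear system* has runs $x_0\in X_0$, $x_{i+1}=A_ix_i+w_i$ with $w_i\in W_i$, for polytopes $X_0$ and $W_i$. Its samples are $p_i=C_ix_i+c_i$.

The two systems being compared may have different sample times. We write $m\ge2$ for the larger number of steps.

**Example 1.** Let $F_1=F_2$ be the sampled pipe $\{0\},[0,1],\{1\}$ at times $0,\varepsilon,2\varepsilon$. Every trace rises monotonically from $0$ to $1$, so $0<D_{\rm var}(F_1,F_2)\le2\varepsilon$ by (1). The lower bound of [15] is a minimum distance between the two pipes, and equals $0$. The upper bound of [15] matches reach sets and takes the largest distance between points of matched sets. It is at least $1/2$, because $[0,1]$ must be matched to some set. ∎

**Definition 2 (Approximation).** An *$\alpha$-approximation* takes two systems and an integer $B\ge0$ in unary, and returns $\beta\ge0$ with

$$\beta\le D_{\rm var}(F_1,F_2)\le\alpha\beta+2^{-B}.$$

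We write $N$ for the size of this input.

## 4 Finding Far Traces in a Tracepipe

In this section all distances are Fréchet distances. By Proposition 1, passing to time-explicit traces covers the Skorokhod metric.

For a polygonal curve $g$ with at most $m$ edges, put $V(F,g)=\sup_{f\in F}D_F(f,g)$. Choose any $g_1\in F_1$ and $g_2\in F_2$. The triangle inequality along $f_1,g_2,g_1,f_2$ gives

$$D_{\rm var}(F_1,F_2)\le3\max\big(V(F_1,g_2),V(F_2,g_1)\big).\tag{2}$$

It therefore suffices to find a trace of one system that is far from a fixed trace.

### 4.1 The Gap Decision Problem for Finite-State Systems

**Lemma 1 (Few Shapes).** *Fix points $p,q$ and $\delta\ge0$. Consider all curves from $p$ to $q$ that occur as subcurves of polygonal curves within distance $\delta$ of $g$. They are covered by at most $m^2$ closed Fréchet balls of radius $2\delta$.*

*Proof.* Let $v_0,v_1,\dots$ be the vertices of $g$, and let $w$ be such a subcurve. Restricting a matching of cost at most $\delta$ shows that $w$ is within $\delta$ of a subcurve $\langle p',v_i,\dots,v_{j-1},q'\rangle$ of $g$. Here $1\le i\le j\le m$, and $\|p-p'\|,\|q-q'\|\le\delta$. By (F2), $w$ is within $2\delta$ of $\langle p,v_i,\dots,v_{j-1},q\rangle$, which depends only on $(i,j)$. ∎

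**Proposition 2 (Gap Decision).** *Let $F$ be a finite-state system, let $b\ge2$ be an integer, and put $k=\lceil\log_bm\rceil$. Given $g$ and $\delta>0$, one can either find $f\in F$ with $D_F(f,g)>\delta$, or conclude that $V(F,g)\le(4k+1)\delta$. The time is $N^{O(b)}$, where $N$ is the size of $F$, $g$ and $\delta$.*

*Proof.* Delete the states that lie on no full path, and identify paths with their output curves. Split the index interval $[0,m]$ recursively into at most $b$ consecutive intervals of nearly equal integer length, until the intervals have length one. This gives a tree of height at most $k$.

Process the tree from the leaves upward. For each node $[s,t]$ and all $p\in Q_s$, $q\in Q_t$, compute a set $R(p,q)$ of paths from $p$ to $q$ as follows.

1. *Form candidates.* At a leaf, the only candidate is the edge $(p,q)$, if it exists. At a node split at $s=s_0<\dots<s_j=t$, the candidates are all paths in $R(q_0,q_1)\cdots R(q_{j-1},q_j)$, for all $q_i\in Q_{s_i}$ with $q_0=p$ and $q_j=q$.
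2. *Test.* Extend each candidate in one arbitrary way to a full path $f$. If $D_F(f,g)>\delta$, return $f$ and stop.
3. *Prune.* Greedily choose as $R(p,q)$ a maximal set of candidates whose pairwise distances exceed $4\delta$.

If step 3 is reached, Lemma 1 applies to all the candidates. Each of its balls contains at most one member of $R(p,q)$, so $|R(p,q)|\le m^2$. Each node thus has $N^{O(b)}$ candidates, and Proposition 1 gives the time bound.

Suppose no test returns a trace. We claim that at a node of height $h$, every path from $p$ to $q$ is within $4h\delta$ of a member of $R(p,q)$. This is clear at a leaf. At another node, cut the path at the split points and replace each piece by the member given by induction. The result is a candidate, and by (F1) it is within $4(h-1)\delta$ of the path. By maximality it is within $4\delta$ of a member of $R(p,q)$.

The paths kept at the root are full paths that passed the test. Hence $V(F,g)\le4k\delta+\delta$. ∎

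### 4.2 Discretizing Sampled Pipes

A uniform grid does not reduce sampled pipes to finite-state systems in polynomial time. As Example 1 shows, a polytope can be exponentially longer than the distance we want to estimate. The next lemma bounds the effect of moving a sample independently of the size of its polytope.

**Lemma 2 (Sliding).** *Let $F$ be a sampled pipe, $V=V(F,g)$, and $f=\langle p_0,p_1,\dots\rangle\in F$. Let $I$ be a set of indices, no two consecutive, and suppose $p_i\pm z_i\in U_i$ for $i\in I$. For $0\le\varepsilon\le1$, replacing $p_i$ by $p_i+\varepsilon z_i$ for all $i\in I$ gives a curve within $8\varepsilon m^2V$ of $f$.*

*Proof.* By (F1) it suffices to treat the edges at a single index $i$. Write $z=z_i$. If $i$ is the first or last index, then all of $U_i$ is within $V$ of an endpoint of $g$. So $\|z\|\le V$, and (F2) applies.

Otherwise let $a=p_{i-1}$ and $c=p_{i+1}$, and translate so that $p_i=0$. The curves $\langle a,x,c\rangle$ with $x\in U_i$ form a connected family. By Lemma 1, it is covered by at most $m^2$ closed balls of radius $2V$. Any two members are therefore joined by a chain of at most $m^2$ intersecting balls, so the family has diameter at most $\rho=4m^2V$.

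In particular, each of $z$ and $-z$ is within $\rho$ of one of the segments $[a,0]$ and $[0,c]$.

Suppose both are near the same segment, say $[0,c]$. Then $\|z-\mu c\|\le\rho$ and $\|z+\nu c\|\le\rho$ for some $\mu,\nu\ge0$. The vector $z$ is a convex combination of these two vectors. Hence $\|z\|\le\rho$, and (F2) applies.

In the remaining case, after reversing the curves if necessary, there are $\mu,\nu\in[0,1]$ with $\|z-\mu c\|\le\rho$ and $\|z+\nu a\|\le\rho$. The point $\varepsilon\mu c$ lies on $[0,c]$ and is within $\varepsilon\rho$ of $\varepsilon z$. The point $\varepsilon(z+\nu a)/(1+\varepsilon\nu)$ lies on $[a,\varepsilon z]$ and is within $\varepsilon\rho$ of $0$. By (F2), both $\langle a,0,c\rangle$ and $\langle a,\varepsilon z,c\rangle$ are within $\varepsilon\rho$ of $\langle a,0,\varepsilon z,c\rangle$. Their distance is at most $2\varepsilon\rho$. ∎

**Proposition 3 (Discretization).** *Fix $d$. Given a sampled pipe $F$ in $\mathbb R^d$ and $0<\gamma<1$, one can compute a finite-state system $F'\subseteq F$ such that*

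$$V(F,g)\le2V(F',g)+2\gamma$$

*for every $g$ with at most $m$ edges. The time is polynomial in the size of $F$, in $m$, and in $\log(1/\gamma)$.*

*Proof.* Let $\varepsilon=1/(32m^2)$, and let $M\ge1$ bound the diameters of the polytopes. Let $\Lambda$ consist of $0$ and the binary floating-point numbers in $[\gamma/(2dM),1]$ with $\lceil\log_2((d+1)/\varepsilon)\rceil+1$ significant bits. This set has polynomial size.

Let $U_i'$ consist of the convex combinations $\sum_{j=0}^d\lambda_jv_j$ of vertices of $U_i$, repetitions allowed, with $\lambda_1,\dots,\lambda_d\in\Lambda$. For fixed $d$ these sets are computable in polynomial time. The system $F'$ has layers $U_i'$ and all edges between consecutive layers.

Let $p\in U_i$. By Carathéodory's theorem, $p$ is a convex combination $\sum_{j=0}^d\lambda_jv_j$ of vertices, with $\lambda_0\ge1/(d+1)$. We round it in two steps.

First, transfer to $v_0$ every weight $\lambda_j<\gamma/(dM)$ with $j\ge1$. This gives $p^*\in U_i$ with $\|p-p^*\|\le\gamma$.

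Second, round the remaining weights with $j\ge1$ down into $\Lambda$, and give the excess to $v_0$. This gives $p'\in U_i'$. The relative rounding errors are at most $\varepsilon/(d+1)$, so every weight, including that of $v_0$, changes by at most an $\varepsilon$ fraction of itself. Hence $z=(p'-p^*)/\varepsilon$ satisfies $p^*\pm z\in U_i$.

Now take $f\in F$ and put $V=V(F,g)$. Apply the first step to all its samples. Then apply the second step to the even samples, and afterwards to the odd ones. By (F2) and Lemma 2, the result is a trace of $F'$ within $\gamma+V/4+V/4$ of $f$. Thus $V\le V(F',g)+\gamma+V/2$. ∎

### 4.3 Linear Systems of Fixed State Dimension

For a linear system, let $X_i$ be the set of states reachable at step $i$. Let $\Delta$ be the largest diameter of an output set $C_iX_i+c_i$. The following grid abstraction is proved in the Appendix.

**Proposition 4 (Finite Abstraction).** *Fix the state dimension. Given a linear system $F$ and $0<\theta<1$, one can compute a finite-state system $F'$ such that every trace of either system is pointwise within $\theta\Delta$ of a trace of the other. The time is polynomial in the size of $F$ and in $1/\theta$.*

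## 5 Fréchet Gaps between Scalar Traces

### 5.1 Words and Alignments

The *letter* of type $j\ge1$ and height $h\ge0$ is the scalar curve

$$\langle0,\ h,\ h/2,\ h,\ \dots,\ h/2,\ h,\ 0\rangle$$

with $j$ peaks. The letter of type 1 is the *spike* $s(h)=\langle0,h,0\rangle$. A *word* is a concatenation of letters, written as a product. The empty word is the constant curve $0$, and letters of height $0$ are deleted. By (F2), the distance between two letters of the same type is at most the difference of their heights.

**Definition 3 (Alignment).** Let $\delta>0$. Two words are *$\delta$-aligned* if there is an order-preserving partial bijection between their letters such that:

- every letter of height greater than $5\delta$, in either word, has a partner;
- partners have the same type, and their heights differ by at most $\delta$.

**Lemma 3 (From Matchings to Alignments).** *Words at Fréchet distance at most $\delta$ are $\delta$-aligned.*

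*Proof.* Fix a matching of cost at most $\delta$. For a letter $x$ of either word, let $I_x\subseteq[0,1]$ be the open interval during which that word is strictly inside $x$. The intervals of one word are disjoint and ordered, and the word is positive exactly on their union.

If $x$ has height greater than $2\delta$, the part of $I_x$ on which its value exceeds $\delta$ is an interval $J_x$. It contains all the peaks of $x$ and the valleys between them. The other word is positive on $J_x$, so $J_x\subseteq I_y$ for a unique letter $y=\pi(x)$ of the other word.

Let $x$ have height $h>5\delta$, and let $y=\pi(x)$ have height $h'$. At a peak of $x$, the letter $y$ has value at least $h-\delta$. Thus $h'\ge h-\delta>4\delta$, and $J_y$ meets $I_x$. It follows that $\pi(y)=x$, and then also $h\ge h'-\delta$.

At the peaks and valleys of $x$, the values of $y$ are alternately at least $h-\delta$ and at most $h/2+\delta<h-\delta$. So $y$ has at least as many peaks as $x$. Since $h'>4\delta$, the converse holds too.

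Pair every letter $x$ of height greater than $5\delta$ with $\pi(x)$. No letter lies in two pairs, because $\pi$ exchanges the members of each pair. The pairing preserves order, because the intervals of partners intersect. ∎

A *frame* of rank $\ell\ge1$ and height $h$ is a word

$$[w_1,\dots,w_n]_\ell=\mathsf o\,w_1\,\mathsf c\,w_2\,\mathsf c\cdots w_n\,\mathsf c.$$

The delimiters $\mathsf o$ and $\mathsf c$ have height $h$ and types $2\ell$ and $2\ell+1$. The *entries* $w_i$ contain only letters of type less than $2\ell$ and height at most $h$.

**Lemma 4 (Frames).** *Let $u$ and $v$ be $\delta$-aligned products of frames, all of rank $\ell$ with $n$ entries. For every frame of $u$ of height $h>6\delta$, there is a frame of $v$ of height at least $h-\delta$ such that corresponding entries are $\delta$-aligned.*

*Proof.* The partner of the opening delimiter has type $2\ell$. So it opens a frame of $v$, of height at least $h-\delta>5\delta$. All delimiters of these two frames therefore have partners. In each word, the first $n$ letters of type $2\ell+1$ after the opening delimiter belong to the frame. Order preservation pairs them in order. The alignment then restricts to each pair of entries. ∎

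### 5.2 The Selector

Let ${\downarrow}w$ be the word $w$ with every height $h$ replaced by $\max(h-1,0)$. We call this *fading*, and write ${\downarrow}^r$ for its $r$-fold application. Clearly $D_F({\downarrow}^rw,{\downarrow}^{r'}w)\le|r-r'|$.

The words ${\downarrow}P\,{\downarrow}^2P\,{\downarrow}^3P\cdots$ and $P\,{\downarrow}P\,{\downarrow}^2P\cdots$ are within distance 1. A fading sequence can thus absorb a whole copy of $P$, however tall. This is a quantitative form of the Eilenberg–Mazur swindle. To absorb any one of several words, we index the copies by a free group.

Fix an integer $n\ge2$. For a word $w$ with integer heights, let its *weight* $\operatorname{wt}(w)$ be the sum of $(4n)^h$ over the heights $h$ of its letters. The weight bounds the number of letters, and $\operatorname{wt}({\downarrow}w)\le\operatorname{wt}(w)/(4n)$.

**Lemma 5 (Selector).** *Let $P_1,\dots,P_q$, with $q\le n$, be words with integer heights at most $H$ and weights at most $\omega$. There are words $A^-,A^+$, and a word $G_S$ for each $S\subseteq\{1,\dots,q\}$, with the following properties.*

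1. *All of them are products of factors ${\downarrow}^rP_k$. A factor with $r=0$ occurs only in $G_S$, and only for $k\in S$.*
2. *For every word $w$ and every $k\in S$, we have $D_F(A^-wA^+,G_S)\le\max(2,D_F(w,P_k))$.*
3. *$\operatorname{wt}(A^-A^+)\le\omega$ and $\operatorname{wt}(G_S)\le(n+1)\omega$.*

*Each word is computable in time polynomial in $n^H$ and the size of $P_1,\dots,P_q$.*

*Proof.* Let $\Gamma$ be the free group on $a_1,\dots,a_q$. We use the classical order obtained from the Magnus expansion [13]. Substitute $1+X_k$ for $a_k$ in the ring of integer power series in non-commuting variables. Compare two series by their first differing coefficient, listing monomials by degree and then lexicographically.

Left multiplication by a series with constant term 1 preserves the lowest-degree part of a difference, so this order is left-invariant. A reduced product $a_{i_1}^{e_1}\cdots a_{i_j}^{e_j}\ne1$, with adjacent indices distinct, has coefficient $e_1\cdots e_j\ne0$ at $X_{i_1}\cdots X_{i_j}$. Hence the order is total on $\Gamma$, and distinct elements of length at most $H$ differ in degree at most $2H$. Such elements can therefore be sorted in time $n^{O(H)}$.

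For $\xi\in\Gamma$ of reduced length $|\xi|$, put $Y(\xi)={\downarrow}^{|\xi|}P_k$ if the reduced form of $\xi$ ends in $a_k$. Let $Y(\xi)$ be empty if $\xi=1$ or $\xi$ ends in an inverse generator. Let $Y_S$ agree with $Y$, except that $Y_S(a_k)=P_k$ for $k\in S$. Taking products in increasing order, define

$$A^-=\prod_{\xi<1}Y(\xi),\qquad A^+=\prod_{\xi>1}Y(\xi),\qquad G_S=\prod_{\xi}Y_S(\xi).$$

Only elements of length at most $H$ contribute. This gives property 1 and the time bound. There are at most $(2n)^r$ elements of length $r$, and $\sum_{r\ge1}(2n)^r(4n)^{-r}=1$. This gives property 3.

For property 2, let $k\in S$. The map $\xi\mapsto a_k\xi$ is an increasing bijection, so $G_S=\prod_\xi Y_S(a_k\xi)$. Compare this product factor by factor with $A^-wA^+$, where $w$ occupies position $\xi=1$.

- At $\xi=1$, the factors are $P_k$ and $w$.
- At $\xi=a_k^{-1}$, both factors are empty.
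- At any other $\xi$, the reduced forms of $\xi$ and $a_k\xi$ end in the same symbol, and their lengths differ by one. So $Y(\xi)$ and $Y(a_k\xi)$ are within distance 1. Passing from $Y$ to $Y_S$ adds at most 1.

Property 2 follows from (F1). ∎

We say that $G_S$ *selects* the words $P_k$ with $k\in S$.

### 5.3 Gap Amplification for Sampled Pipes

Fix an integer $\delta\ge1$. Let $\varphi$ be a 3CNF formula with $n\ge6\delta+1$ variables and between $1$ and $n$ clauses, none containing complementary literals. The bounds on $n$ can be met by adding unused variables.

**The Construction.** Put $H=12\delta$. All frames below have height $H$ before fading. We define words $g_\ell$ and sets of words $\mathcal W_\ell$, starting from $g_0=s(H)$ and $\mathcal W_0=\{g_0\}$. Each level $\ell\ge1$ uses two selectors.

For the first, apply Lemma 5 to the $6\delta+1$ words

$$P_c=[\,s(c),\ g_{\ell-1}\,]_{2\ell-1},\qquad c=6\delta,\dots,12\delta.$$

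This gives $A^-$ and $A^+$. Let $G_{\rm false}$ select the $P_c$ with $c\le9\delta$, let $G_{\rm true}$ select those with $c\ge9\delta$, and let $G_{\rm any}$ select all of them.

For the second, describe the assignments that falsify clause $k$ by

$$Z_k=[\,G_{k1},\dots,G_{kn}\,]_{2\ell},\qquad
G_{ki}=\begin{cases}G_{\rm false}&\text{if variable $i$ occurs positively in clause $k$,}\\ G_{\rm true}&\text{if it occurs negatively,}\\ G_{\rm any}&\text{otherwise.}\end{cases}$$

Apply Lemma 5 to the words $Z_k$. This gives outer words $C^-,C^+$ and a word $g_\ell$ that selects every $Z_k$.

The set $\mathcal W_\ell$ consists of all words

$$C^-\,[\,v_1,\dots,v_n\,]_{2\ell}\,C^+,\qquad v_i=A^-\,[\,s(x_i),\ w_i\,]_{2\ell-1}\,A^+,\tag{3}$$

where the reals $x_i\in[6\delta,12\delta]$ and the words $w_i\in\mathcal W_{\ell-1}$ are chosen independently. Every sample is either fixed or ranges freely over $[6\delta,12\delta]$. Thus $\mathcal W_\ell$ is a sampled pipe in $\mathbb R$.

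**Lemma 6 (Unsatisfiable Formulas).** *If $\varphi$ is unsatisfiable, every word of $\mathcal W_\ell$ is within distance 2 of $g_\ell$.*

*Proof.* We use induction on $\ell$. The case $\ell=0$ is trivial. Take a word (3), and round each $x_i$ to a nearest integer $c_i$. Declare variable $i$ true if and only if $c_i\ge9\delta$. This assignment falsifies some clause $k$. Then $G_{ki}$ selects $P_{c_i}$ for every $i$.

By induction and (F1), the frame $[s(x_i),w_i]_{2\ell-1}$ is within 2 of $P_{c_i}$. By Lemma 5, $v_i$ is within 2 of $G_{ki}$. So $[v_1,\dots,v_n]_{2\ell}$ is within 2 of $Z_k$. A second use of Lemma 5 completes the step. ∎

If $\varphi$ is satisfiable, fix a satisfying assignment. Put $f_0=g_0$. Let $f_\ell$ be the word (3) with all $w_i=f_{\ell-1}$, with $x_i=12\delta$ for true variables, and with $x_i=6\delta$ for false variables. We show that an alignment of $f_\ell$ must pass to a more faded copy at every level.

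**Lemma 7 (Satisfiable Formulas).** *If $f_\ell$ is $\delta$-aligned with ${\downarrow}^rg_\ell$ for an integer $r\ge0$, then $r+\ell\le\delta$.*

*Proof.* For $\ell=0$, the spike $s(H)$ has a partner of height at least $H-\delta$, so $r\le\delta$.

Let $\ell\ge1$. Both words are products of frames of rank $2\ell$. Apply Lemma 4 to the frame $[v_1,\dots,v_n]_{2\ell}$. Its partner is ${\downarrow}^{r_1}Z_k$ for some clause $k$ and some $r_1\ge r$. Choose a variable $i$ whose value satisfies clause $k$. Then $v_i$ is $\delta$-aligned with ${\downarrow}^{r_1}G_{ki}$.

These two words are products of frames of rank $2\ell-1$. Apply Lemma 4 to $[s(x_i),f_{\ell-1}]_{2\ell-1}$. Its partner is ${\downarrow}^{r_1+r_2}P_c$, where ${\downarrow}^{r_2}P_c$ is a factor of $G_{ki}$. Writing $r'=r_1+r_2$, we obtain:

- $r'\le\delta$, from the heights of the frames;
- $s(x_i)$ is $\delta$-aligned with $s(c-r')$;
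- $f_{\ell-1}$ is $\delta$-aligned with ${\downarrow}^{r'}g_{\ell-1}$.

Since $x_i>5\delta$, the first two facts give $|x_i-c|\le2\delta$. If variable $i$ is true, then $c\ge10\delta$ and $G_{ki}=G_{\rm false}$. If it is false, then $c\le8\delta$ and $G_{ki}=G_{\rm true}$. In neither case does $G_{ki}$ select $P_c$.

By property 1 of Lemma 5, $r_2\ge1$, so $r'\ge r+1$. The third fact and induction give $r+\ell\le r'+(\ell-1)\le\delta$. ∎

**Proposition 5 (Gap Reduction).** *From $\varphi$ and $\delta$ one can construct, in time $n^{O(\delta)}$, a sampled pipe $F$ in $\mathbb R$ and a trace $g$ with $m=n^{\Theta(\delta)}$. For both metrics, $D_{\rm var}(F,\{g\})\le2$ if $\varphi$ is unsatisfiable, and $D_{\rm var}(F,\{g\})>\delta$ if it is satisfiable.*

*Proof.* Take $F=\mathcal W_{\delta+1}$ and $g=g_{\delta+1}$, each with evenly spaced sample times from $0$ to $1$. Lemmas 3, 6 and 7 give the gap for $D_F$, and (1) transfers it to $D_S$.

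To bound the size, count the uncertain spikes at height $H$. Suppose $\omega\ge(4n)^H$ bounds the weights at level $\ell-1$. Then each $P_c$ has weight at most $5\omega$. By Lemma 5, each $v_i$ has weight at most $10\omega$ and each $G_{ki}$ at most $5(n+1)\omega$. So each $Z_k$ has weight $O(n^2)\omega$, and all words at level $\ell$ have weight $O(n^3)\omega$.

The final words thus have at most $(4n)^{12\delta}\,O(n^3)^{\delta+1}=n^{O(\delta)}$ letters, each with $O(\delta)$ samples. The time bound follows from Lemma 5. Also $m\ge n^{\delta+1}$, since each level of $F$ contains $n$ copies of the previous one. ∎

### 5.4 Summation by Retiming for Linear Systems

A linear system can use one uncertain quantity in many samples. We exploit this to build words whose shape, up to retiming and a small error, depends only on the sum of their parameters.

Let $n=2^k$ with $k\ge1$, let $\eta=n^{-4}$, and put

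$$\psi(a)=\frac13\Big(2+\frac a{1+|a|}\Big),\qquad\lambda(t)=\max(0,1-\eta|t|).$$

We have $1/3<\psi<1$ and $0<\psi'\le1/3$. Moreover $\psi'\ge1/27$ on $[-2,2]$, and $\psi'$ is 1-Lipschitz.

Write $\mu\cdot w$ for the word $w$ with all heights multiplied by $\mu$, and $e$ for the first unit vector. Define words $E_\ell$ with $2^\ell$ real parameters by $E_0(y)=s(\psi(y))$ and

$$E_\ell(y,y')=\prod_{t\in\eta\mathbb Z}\lambda(t)\cdot\big[\,E_{\ell-1}(y+te),\ E_{\ell-1}(y'-te)\,\big]_\ell.$$

The frames have height 1 before scaling. The product is taken in increasing order of $t$ and has $O(\eta^{-2})$ nonempty factors.

Only the heights of the spikes depend on the parameters. Each spike of $E_\ell(y)$ has height

$$\mu\,\psi(\tau+y_v)\tag{4}$$

for some $\mu\in(0,1]$, some $\tau$ and some index $v$, none of which depends on $y$. The next lemma is proved in the Appendix.

**Lemma 8 (Summation).** *If $y\in\mathbb R^n$ has non-negative entries with sum $\sigma\le1$, then*

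$$\frac{\sigma}{54n}-2k\eta\ \le\ D_F\big(E_k(y),E_k(0)\big)\ \le\ \frac\sigma n+4k\eta.$$

**Proposition 6 (Independent Sets).** *Let $n$ be a sufficiently large power of two. Given a graph with at most $n$ vertices and independence number $\iota\ge1$, one can construct in time $n^{O(\log n)}$ a linear system $F$ and a trace $g$ such that, for both metrics,*

$$\frac{\iota}{100n^3}\le D_{\rm var}(F,\{g\})\le\frac{2\iota}{n^3}.$$

*The system has scalar output, no noise, and initial set $[0,1]^n$.*

*Proof.* For $x\in[0,1]^n$ and a vertex $v$, put $a_v(x)=x_v-\sum_{u\sim v}x_u$, where the sum is over the neighbours of $v$. Put $a_v=0$ for the unused indices. The vertices with $a_v(x)>0$ form an independent set, and $-n\le a_v(x)\le1$. Considering also the indicator vector of a largest independent set, we get

$$\max_x\sum_v\max(0,a_v(x))=\iota.$$

Put $y_v(x)=n^{-2}\max(0,a_v(x))$. Obtain a curve $f_x$ from $E_k$ by replacing each spike (4) with

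$$\big\langle\,0,\ \ \mu\psi(\tau),\ \ \mu\big(\psi(\tau)+n^{-2}\psi'(\tau)a_v(x)\big),\ \ 0\,\big\rangle.$$

Every sample of $f_x$ is affine in $x$. So these curves are the outputs of a linear system $F$ with $A_i=I$ and $W_i=\{0\}$.

The two inner samples above are positive. The displayed curve is therefore at distance $0$ from the spike whose height is their maximum, namely $\mu(\psi(\tau)+\psi'(\tau)y_v(x))$. This differs from $\mu\psi(\tau+y_v(x))$ by at most $y_v(x)^2\le\eta$. Hence $D_F(f_x,E_k(y(x)))\le\eta$.

Let $g=E_k(0)$, and give all traces the domain $[0,\eta]$. The largest sum of the entries of $y(x)$ is $\iota/n^2$. By Lemma 8 and (1), $D_{\rm var}(F,\{g\})$ lies between $\iota/(54n^3)-O(k\eta)$ and $\iota/n^3+O(k\eta)$. Since $k\eta=o(n^{-3})$, the stated bounds follow. The curves have $O(\eta^{-2})^k=n^{O(\log n)}$ samples, with rational coefficients of polynomial size. ∎

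## 6 Variation Distance Approximability

We now combine Sections 4 and 5. Every statement below holds for both the Skorokhod and the Fréchet metric.

**Theorem 1 (Algorithm).** *Let each of $F_1,F_2$ be a finite-state system, or a sampled pipe in fixed dimension. For every integer $b\ge2$, there is a $60\lceil\log_bm\rceil$-approximation of $D_{\rm var}(F_1,F_2)$ that runs in time $N^{O(b)}$. Along with its value $\beta$, it returns traces $f_1\in F_1$ and $f_2\in F_2$ at distance at least $\beta$. In particular, one obtains:*

- *factor $O(\log m)$ in polynomial time;*
- *factor $O(\log m/\log\log m)$ in time $N^{O(\log m)}$;*
- *factor $60k$ in time $N^{O(m^{1/k})}$, for every integer $k\ge1$.*

*Proof.* Put $k=\lceil\log_bm\rceil$ and $\gamma=2^{-B}/12$. Choose rational traces $g_1\in F_1$ and $g_2\in F_2$ of polynomial size. Let $(F,g)$ be either $(F_1,g_2)$ or $(F_2,g_1)$. Let $F'$ be $F$ itself if it is finite-state, and the system of Proposition 3 otherwise.

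Start with a power of two $\delta$ that exceeds all distances between sample points of $F'$ and $g$, times included. Run Proposition 2 on $F'$ and $g$. Halve $\delta$ and repeat, until either a trace $f$ is returned or the procedure concludes that $V(F',g)\le\gamma$. This takes polynomially many rounds, and the first round returns no trace.

If a trace is returned, put $\beta=\delta$. The previous round showed that $V(F',g)\le(8k+2)\beta$. Otherwise take any $f\in F'$ and put $\beta=0$. In both cases $f$ is at distance at least $\beta$ from $g$, and

$$V(F,g)\le2V(F',g)+2\gamma\le(16k+4)\beta+4\gamma.$$

Return the larger of the two values of $\beta$, with its pair of traces. By (2), $D_{\rm var}\le(48k+12)\beta+12\gamma\le60k\beta+2^{-B}$. The three special cases use $b=2$, $b=\max(2,\lceil\log_2m\rceil)$ and $b=\lceil m^{1/k}\rceil$. ∎

**Corollary 1 (Fixed State Dimension).** *Consider linear systems of fixed state dimension whose output sets have diameter at most $\Delta$. For every integer $b\ge2$, there is a $60\lceil\log_bm\rceil$-approximation that runs in time $(N+2^B\Delta)^{O(b)}$.*

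*Proof.* Let $\alpha$ be this factor. Choose $\theta$ with $2(\alpha+1)\theta\Delta\le2^{-B-1}$ and $1/\theta=O(1+\alpha2^B\Delta)$. Replacing both systems by their abstractions from Proposition 4 changes $D_{\rm var}$ by at most $2\theta\Delta$. Apply Theorem 1 with $B+1$ in place of $B$ to obtain $\beta'$, and return $\max(0,\beta'-2\theta\Delta)$. ∎

**Theorem 2 (Lower Bounds).** *The following hold even when $F_1$ is a sampled pipe in $\mathbb R$ and $F_2$ is a single trace.*

1. *For every constant $\alpha\ge1$, computing an $\alpha$-approximation is NP-hard.*
2. *If $\mathrm{NP}\not\subseteq\mathrm{QP}$, then for no $\varepsilon>0$ is there a quasi-polynomial-time $(\log m)^{1-\varepsilon}$-approximation.*
3. *If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, there is no quasi-polynomial-time $o(\log m/\log\log m)$-approximation.*
4. *If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, there is $c>0$ such that, for every constant $\alpha\ge1$, no $\alpha$-approximation runs in time $O(2^{N^{c/\alpha}})$.*

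*Proof.* Run an $\alpha$-approximation with $B=0$ on the instance of Proposition 5. Both $m$ and $N$ are $n^{\Theta(\delta)}$. If $\delta\ge2\alpha+1$, then $\varphi$ is satisfiable exactly when $\beta>2$. It remains to choose $\delta$. Each choice below satisfies $n\ge6\delta+1$ for large $n$.

For part 1, take $\delta=\lceil2\alpha+1\rceil$. The reduction then runs in polynomial time.

For part 2, assume $\varepsilon<1$ and take $\delta=\lceil(\log n)^{1/\varepsilon}\rceil$. Then $N$ is quasi-polynomial in $n$, and $(\log m)^{1-\varepsilon}=O((\log n)^{1/\varepsilon-\varepsilon})=o(\delta)$.

For parts 3 and 4, recall that SUBEXP is closed under polynomial-time reductions. So there is $\kappa\in(0,1)$ such that satisfiability of our formulas cannot be decided in time $O(2^{n^\kappa})$.

In part 3, suppose the algorithm runs in time $2^{O((\log N)^p)}$ with $p\ge1$, and take $\delta=\lceil n^{\kappa/(2p)}\rceil$. Then $\log m=\Theta(\delta\log n)$ and $\log\log m=\Theta(\log n)$, so the factor is $o(\delta)$. The total time is $2^{O(n^{\kappa/2}(\log n)^p)}$, a contradiction.

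In part 4, take $\delta=\lceil2\alpha+1\rceil$. Then $N\le n^{c_1\alpha}$ for an absolute constant $c_1$, and $c=\kappa/(2c_1)$ gives a contradiction. ∎

**Theorem 3 (Unbounded State Dimension).** *There is $c>0$ such that, if $\mathrm{NP}\not\subseteq\mathrm{QP}$, linear systems of unbounded state dimension have no quasi-polynomial-time $2^{c\sqrt{\log m}}$-approximation. This holds even when $F_1$ has scalar output, no noise and a box of initial states, and $F_2$ is a single trace.*

*Proof.* In Proposition 6 we have $\log m=O(\log^2n)$. So $2^{c\sqrt{\log m}}\le\sqrt n$ for a small constant $c$. With $B=4\log_2n$, such an algorithm would estimate the independence number within a factor $O(\sqrt n)$ in quasi-polynomial time. But for every $\varepsilon>0$ it is NP-hard to estimate the independence number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$ [16]. ∎

## 7 Conclusions

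The variation distance between finite-state systems, or between sampled pipes in fixed dimension, can be approximated within a logarithmic factor in polynomial time. For sampled pipes, assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the best factor in quasi-polynomial time has order $\log m/\log\log m$.

Three questions remain open. In polynomial time, our bounds differ by a factor $\log\log m$. For linear systems of unbounded state dimension, we have no algorithm that matches Theorem 3. Finally, our hard instances place all their samples within the timing tolerance. If retimings are confined to a window of $W$ samples, as suggested in [15], we do not know whether a factor $O(\log W)$ is attainable in polynomial time.

## Appendix

**Proof of Proposition 4.** Let $n$ be the state dimension. Since $X_{i+1}=A_iX_i+W_i$, each $X_i$ is a Minkowski sum of linear images of the input polytopes. In fixed dimension, the vertices of such a sum are polynomial in number and computable in polynomial time [11].

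Put $K_i=X_i-X_i$ and $\zeta=\theta/(m+1)$. Each $K_i$ is convex and symmetric, and $A_iK_i\subseteq K_{i+1}$. Let $Q_i$ consist of the convex combinations of $n+1$ vertices of $X_i$, repetitions allowed, whose weights are multiples of $1/\lceil n/\zeta\rceil$. Rounding $n$ weights down in a Carathéodory representation shows that $X_i\subseteq Q_i+\zeta K_i$.

Give $q\in Q_i$ the output $C_iq+c_i$. Join it to $q'\in Q_{i+1}$ if $A_iq+w-q'\in\zeta K_{i+1}$ for some $w\in W_i$. This condition is a linear program. The resulting graph is $F'$.

Given a run of $F$, choose $q_0\in Q_0$ with $x_0-q_0\in\zeta K_0$. Then choose each $q_{i+1}\in Q_{i+1}$ with $A_iq_i+w_i-q_{i+1}\in\zeta K_{i+1}$. This is a full path. Conversely, given a full path, define a run by taking $x_0=q_0$ and the inputs $w_i$ that witness its edges. In both cases

$$x_{i+1}-q_{i+1}\in A_i(x_i-q_i)+\zeta K_{i+1}.$$

By induction, $x_i-q_i\in(i+1)\zeta K_i\subseteq\theta K_i$. So the outputs differ by at most $\theta\Delta$ at the sample times, and hence at all times. ∎

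**Proof of Lemma 8.** Put $T_\ell(c)=E_\ell(ce)$ for $c\in\mathbb R$. Then

$$T_\ell(c)=\prod_{t\in\eta\mathbb Z}\lambda(t)\cdot\big[\,T_{\ell-1}(c+t),\ T_{\ell-1}(-t)\,\big]_\ell.\tag{5}$$

All heights are at most 1. By (4), changing every parameter of $E_\ell$ by at most $\rho$ changes every height by at most $\rho$. We prove two claims.

*Claim 1. If $\sum_{j\ge2}|y_j|\le1$, then $D_F\big(E_\ell(y),T_\ell(\sum_jy_j)\big)\le2\ell\eta$.*

The case $\ell=0$ is trivial. For $\ell\ge1$, write the argument as $(y,y')$, and let $\sigma_1,\sigma_2$ be the sums of its two halves. Then $|\sigma_2|\le1$, and all the vectors $y+te$ and $y'-te$ satisfy the hypothesis. Scaling by $\lambda(t)\le1$ does not increase distances. So by induction and (F1), $E_\ell(y,y')$ is within $2(\ell-1)\eta$ of

$$\prod_t\lambda(t)\cdot\big[\,T_{\ell-1}(\sigma_1+t),\ T_{\ell-1}(\sigma_2-t)\,\big]_\ell.$$

Round $\sigma_2$ toward zero to $t_0\in\eta\mathbb Z$. Replacing the index $t$ by $t+t_0$ writes the same word as

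$$\prod_t\lambda(t+t_0)\cdot\big[\,T_{\ell-1}(\sigma_1+t_0+t),\ T_{\ell-1}(\sigma_2-t_0-t)\,\big]_\ell.$$

Compare this factor by factor with (5) for $c=\sigma_1+\sigma_2$. The arguments differ by $|\sigma_2-t_0|\le\eta$, and the scale factors differ by at most $\eta|t_0|\le\eta$. Corresponding heights thus differ by at most $2\eta$. This proves Claim 1.

*Claim 2. Let $0<\delta<1/54$, $|c|\le1$, $c'\in\mathbb R$ and $\mu\in[1-\delta,1]$. If $T_\ell(c)$ is $\delta$-aligned with $\mu\cdot T_\ell(c')$, then $|c-c'|\le54\cdot2^\ell\delta$.*

For $\ell=0$, the spike has height $\psi(c)>1/3>5\delta$, so it has a partner. Thus $|\psi(c)-\mu\psi(c')|\le\delta$, and $|\psi(c)-\psi(c')|\le2\delta$. The function $\psi$ is increasing, with slope at least $1/27$ on $[c-1,c+1]$. Hence $\min(1,|c-c'|)\le54\delta<1$, as required.

For $\ell\ge1$, apply Lemma 4 to the frame with $t=0$ in (5), which has height 1. Its partner has some index $t$ and height $\mu'=\mu\lambda(t)\in[1-\delta,1]$. So $T_{\ell-1}(c)$ is $\delta$-aligned with $\mu'\cdot T_{\ell-1}(c'+t)$, and $T_{\ell-1}(0)$ is $\delta$-aligned with $\mu'\cdot T_{\ell-1}(-t)$. By induction, both $|c-c'-t|$ and $|t|$ are at most $54\cdot2^{\ell-1}\delta$. This proves Claim 2.

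Now let $y$ and $\sigma$ be as in the lemma, and let $\bar y=(\sigma/n,\dots,\sigma/n)$. By Claim 1, both $E_k(y)$ and $E_k(\bar y)$ are within $2k\eta$ of $T_k(\sigma)$. Also, $E_k(\bar y)$ is within $\sigma/n$ of $E_k(0)$. This gives the upper bound.

For the lower bound, it suffices to show that $D_F(T_k(\sigma),T_k(0))\ge\sigma/(54n)$, since $T_k(0)=E_k(0)$. Otherwise choose $\delta$ strictly between these two numbers. Lemma 3 and Claim 2 then give $\sigma\le54n\delta<\sigma$, a contradiction. ∎
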